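# Global and Local Announcements Subsume the Logic of Distributed Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global and local announcement logic (GLAL), introduced by Belardinelli, van Ditmarsch and van der Hoek, is strictly more expressive than public announcement logic with common knowledge. It was left open whether GLAL is also more expressive than the logic of distributed knowledge, or incomparable with it. We prove that it is strictly more expressive, for every finite set of at least two agents. Every formula built from individual and distributed knowledge operators has an equivalent that uses only individual knowledge, public announcements, and announcements to single agents. The comparison extends to public announcement logic with both common and distributed knowledge. For two agents no restriction is needed. For more agents we require that common knowledge does not occur within the distributed knowledge of a coalition other than a singleton or the set of all agents. We also show that, with at least two agents, satisfiability for GLAL is $\Sigma^1_1$-complete and model checking is PSPACE-complete. This corrects the earlier claims of decidability and of polynomial-time model checking.

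## 1 Introduction

In this paper we investigate the expressive power of global and local announcement logic [3]. In GLAL an announcement can be addressed to any coalition, and its effect depends on the world in which it is made. The main expressivity result of [3] is that GLAL strictly extends epistemic logic, and public announcement logic (PAL), with common knowledge. It is also shown there that some GLAL formulas cannot be expressed with *distributed* knowledge. The converse direction is left as an open question [3, Section 6].

Distributed knowledge is interpreted by the intersection of the agents' relations, for which GLAL has no operator. There is nonetheless a natural way to detect an intersection: make an announcement to agent $a$, and ask whether agent $b$ considers possible a world affected by it. The difficulty is that unaffected worlds may already look like affected ones. These have to be removed first, and removing them may change the truth value of the formula under examination.

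We show that this difficulty can be overcome. For at least two agents we obtain the following results.

1. GLAL is strictly more expressive than the logic of individual and distributed knowledge, with arbitrary coalitions and arbitrary nesting.
2. More generally, GLAL is strictly more expressive than the *stratified* fragment of PAL with common and distributed knowledge. This fragment excludes only common knowledge in the scope of an operator $D_A$ with $1<|A|<|Ag|$. It contains PAL with common knowledge and PAL with distributed knowledge, and for two agents it is the whole logic.
3. Model checking for GLAL is PSPACE-complete and satisfiability is $\Sigma^1_1$-complete. Hence GLAL has no recursive axiomatization.

For three or more agents we do not settle whether GLAL expresses all non-stratified formulas.

**Related Work.** The closest work is [3]. We strengthen its Theorems 6 and 9 and its Corollary 7, and we correct its Theorems 10 and 11. Our strictness argument reuses its Example 2. The new part of the comparison is the translation into GLAL.

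PAL goes back to [11]. The model theory of distributed knowledge is studied in [12], and its combination with public announcements and common knowledge in [15]. Galimullin and Kuijer [7] compare the intersection semantics with notions of distributed knowledge based on exchanging known formulas. Our translation does not describe such an exchange, as it uses announcements to probe the model.

Several logics of local or stepwise model change are known to be undecidable, including those of definable link deletion [10], local fact change [13], and stepwise removal [4]. Our lower bounds adapt two familiar ideas to equivalence relations: recording a position by modifying the model, as in memory logics [2], and reaching the whole domain from a spy point [5]. Translations that keep track of earlier updates, as in Lemma 2, appear in [1, 10].

**Schema of the paper.** Section 2 fixes the languages and illustrates the problem with two examples. Section 3 introduces ladders, a family of formulas whose behaviour under announcements can be controlled. Section 4 presents the expressivity results and Section 5 the complexity results. We conclude in Section 6. Proofs not given in full in the text are in the appendix.

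## 2 A Framework for Announcements and Distributed Knowledge

**Syntax.** Let $AP$ be a countably infinite set of atoms and $Ag$ a finite set of agents. A *coalition* is a non-empty subset of $Ag$.

**Definition 1 (Languages).** For $p\in AP$ and coalitions $A$, formulas are given by
$$\psi ::= p \mid \neg\psi \mid \psi\land\psi \mid C_A\psi \mid D_A\psi \mid [\psi]^+_A\psi \mid [\psi]^-_A\psi .$$
We identify $C_{\{a\}}$ and $D_{\{a\}}$, and write both as $K_a$. We write $[\theta]$ for the *public* announcement $[\theta]^+_{Ag}$, and $[\theta]_a$ for $[\theta]^-_{\{a\}}$. We consider the following sublanguages.

| Language | Modal operators |
|---|---|
| $\mathcal L_{glal}$ | $C_A$, $[\cdot]^+_A$, $[\cdot]^-_A$ |
| $\mathcal L_0\subseteq\mathcal L_{glal}$ | $K_a$, $[\cdot]$, $[\cdot]_a$ |
| $\mathcal L_d$ | $D_A$ (including $K_a$) |
| $\mathcal L_{pacd}$ | $C_A$, $D_A$, $[\cdot]$ |

A formula of $\mathcal L_{pacd}$ is *stratified* if no $C_B$ with $|B|\ge2$ occurs in the scope of a $D_A$ with $1<|A|<|Ag|$.

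The duals of $K_a$ and $D_A$ are $M_a$ and $\hat D_A$. Duals of announcements are written with angle brackets.

**Semantics.** A *model* $\mathcal M=\langle W,\{R_a\}_{a\in Ag},V\rangle$ has an equivalence relation $R_a$ on $W$ for each agent, and an assignment $V:AP\to 2^W$. Two worlds are *$A$-linked* if they are related by $\bigcap_{a\in A}R_a$. A world is $A$-linked to a set if it is $A$-linked to some member of it. We write $R^C_A$ for $(\bigcup_{a\in A}R_a)^*$, and $\mathcal M|P$ for the restriction of $\mathcal M$ to $P\subseteq W$. To *split* a class $X$ *along* a set $S$ is to replace it with the non-empty sets among $X\cap S$ and $X\setminus S$.

**Definition 2 (Satisfaction).** Atoms and connectives are interpreted as usual, and $[\![\psi]\!]_{\mathcal M}$ is the set of worlds satisfying $\psi$. At a world $w$:

- $D_A\psi$ holds iff $\psi$ holds at all worlds $A$-linked to $w$;
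- $C_A\psi$ holds iff $\psi$ holds throughout $R^C_A(w)$;
- $[\theta]^-_A\psi$ holds iff $\theta$ fails at $w$, or $\psi$ holds at $w$ after the class $R_a(w)$ has been split along $[\![\theta]\!]_{\mathcal M}$ for each $a\in A$;
- $[\theta]^+_A\psi$ is interpreted likewise, except that for each $a\in A$ all $a$-classes contained in $R^C_A(w)$ are split.

On $\mathcal L_{glal}$ this is the semantics of [3]. Formulas are *equivalent* if they hold in the same pointed models. Equivalent formulas are interchangeable in every context. We abbreviate
$$\{\theta\}_a\psi := \langle\theta\rangle_a\psi\lor\langle\neg\theta\rangle_a\psi ,$$
which says that $\psi$ holds after the current $a$-class has been split along $[\![\theta]\!]$.

**Lemma 1.** *Let $\theta,\psi$ be any formulas.*

1. *If $U\subseteq W$ is closed under every $R_a$, then $[\![\psi]\!]_{\mathcal M|U}=[\![\psi]\!]_{\mathcal M}\cap U$.*
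2. *$(\mathcal M,w)\models\langle\theta\rangle\psi$ iff $(\mathcal M,w)\models\theta$ and $(\mathcal M|[\![\theta]\!]_{\mathcal M},w)\models\psi$.*

**Lemma 2.** *Every formula has a computable translation into first-order logic with transitive closure. For formulas of $\mathcal L_0$ and of $\mathcal L_d$, the translation can be taken to be first-order.*

**Example 1.** For an atom $p$ and distinct agents $a,b$, the following is valid:
$$\hat D_{\{a,b\}}p\ \leftrightarrow\ p\lor\langle\neg K_ap\rangle\langle\neg p\rangle_aM_bK_ap .$$
Suppose that $p$ fails at $w$. The first announcement deletes the $a$-classes that consist of $p$-worlds only. After the second, $K_ap$ holds exactly at the $p$-worlds of the original class $R_a(w)$. So $M_bK_ap$ tests whether one of these lies in $R_b(w)$.

**Example 2.** This equivalence is not closed under substitution. Take three worlds $w,v,u$, with $q$ true only at $u$. Agents $a$ and $b$ have classes $\{w,v\}$ and $\{u\}$, while agent $c$ has classes $\{w\}$ and $\{v,u\}$. For $\phi=M_cq$, the formula $\hat D_{\{a,b\}}\phi$ holds at $w$. But announcing $\neg K_a\phi$ deletes $u$, after which $\phi$ is false everywhere. So the right-hand side, with $\phi$ in place of $p$, fails at $w$.

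## 3 Ladders

To deal with Example 2 we arrange worlds in levels, so that membership of a level is witnessed only by worlds of lower levels.

**Definition 3 (Ladder).** A *ladder* of *height* $m\ge0$ consists of a literal $\tau_0$ and *steps* $0,\dots,m-1$. Step $j$ has a coalition $B_j$ and is either *positive* or *negative*. Put $\sigma_0=\neg\tau_0$. For $j<m$, let $\delta_j$ be $\hat D_{B_j}\tau_j$ if step $j$ is positive, and $\neg\hat D_{B_j}\tau_j$ otherwise. Put
$$\tau_{j+1}=\sigma_j\land\neg\delta_j,\qquad \sigma_{j+1}=\sigma_j\land\delta_j .$$
Finally, put $\tau_{m+1}=\sigma_m$. In a given model, the set $T_j=[\![\tau_j]\!]$ is called *level $j$*.

The levels $T_0,\dots,T_{m+1}$ are disjoint and cover the model. For $j<m$ and a world $x$ of level $i>j$,
$$x\text{ is $B_j$-linked to }T_j\iff
\begin{cases} i\ge j+2 &\text{if step $j$ is positive,}\\ i=j+1&\text{if step $j$ is negative.}\end{cases}\tag{1}$$
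The two *top levels* $T_m$ and $T_{m+1}$ can be exchanged by reversing the sign of the last step, or by negating $\tau_0$ if $m=0$. The level of a world depends only on $\tau_0$ and on its links to $T_0,\dots,T_{m-1}$. Hence induction on levels gives the following.

**Lemma 3 (Deletion).** *For a ladder of height $m$, deleting worlds of level $m$ does not change the level of any remaining world.*

Splitting a class can change levels. For an agent $a$, let $\ell(a)$ be the least $j\le m-2$ such that step $j$ is positive and $a\in B_j$. If there is no such $j$, then $\ell(a)$ is undefined.

**Lemma 4 (Splitting).** *Fix a ladder of height $m$. In any model, split an $a$-class $X$ along $T_i$, and let $Z=X\cap T_i$.*

1. *Suppose that $\ell(a)$ is undefined. Let $i=m+1$ if $m>0$ and step $m-1$ is negative, and $i=m$ otherwise. Then no level changes.*

*In the remaining items, $\ell=\ell(a)$ is defined.*

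2. *If $i=\ell+1$ and $a\notin B_{\ell+1}$, then no level changes.*
3. *If $i\in\{m,m+1\}$, then levels $0,\dots,\ell$ do not change, and level $\ell+1$ becomes $T_{\ell+1}\cup Z$.*
4. *If $i=m+1$, and either $a\in B_{\ell+1}$ or step $\ell+1$ is positive, then every world outside $Z$ keeps its level.*

## 4 GLAL, PAL, and Distributed Knowledge

We first eliminate distributed knowledge in the absence of common knowledge.

**Theorem 5.** *Every formula of $\mathcal L_d$ is equivalent to a formula of $\mathcal L_0$, which can be computed from it.*

**Sketch of Proof.** Suppose that $v$ and $w$ are $A$-linked, and $\phi$ holds at $v$ but not at $w$. After a suitable public announcement, $v$ and $w$ lie in the two top levels of some ladder. We choose a ladder of least height. Using minimality and Lemma 4, we find an agent $a\in A$ whose class can be split with a recognisable effect at $v$. This replaces $\hat D_A$ with $\hat D_{A\setminus\{a\}}$. By induction we obtain an $\mathcal L_0$-formula that holds at $w$ and implies $\hat D_A\phi$ in every model. By compactness, finitely many such formulas cover all cases. The full proof is in the appendix. ∎

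For the coalition of all agents, no restriction on the argument is needed.

**Proposition 6.** *For every $\psi\in\mathcal L_{glal}$, the formula $\hat D_{Ag}\psi$ has a computable equivalent in $\mathcal L_{glal}$.*

We can now state the main result.

**Theorem 7.** *Let $|Ag|\ge2$. Every stratified formula of $\mathcal L_{pacd}$ has a computable equivalent in $\mathcal L_{glal}$, whereas some formula of $\mathcal L_0$ has no equivalent in $\mathcal L_{pacd}$. Hence GLAL is strictly more expressive than the stratified fragment of PAL with common and distributed knowledge.*

**Proof.** We translate by induction on the formula. Only the case $D_A\psi$ with $|A|\ge2$ needs attention. If $A=Ag$, we use Proposition 6. Otherwise, by stratification, the only operators in $D_A\psi$ are those of $\mathcal L_d$ and public announcements. The announcements can be eliminated, innermost first, by the usual reduction axioms and the validity
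$$[\theta]D_B\chi\leftrightarrow(\theta\to D_B[\theta]\chi)$$
(see [15]). Theorem 5 then applies.

For strictness we adapt [3, Example 2]. Fix distinct agents $a,b$. Let $\mathcal N$ have worlds $0,1$, with all relations universal and $p$ true only at $1$. Let $\mathcal N'$ have worlds $(i,j)\in\{0,1\}^2$, with $p$ true iff $i=1$. In $\mathcal N'$, agent $a$ links the worlds with the same second coordinate, and all other relations are universal. All other atoms are false in both models.

For every coalition $B$, the first projection maps each class of $\bigcap_{c\in B}R_c$, and each class of $R^C_B$, onto the corresponding class of $\mathcal N$. This remains true when both models are restricted to $p$ or to $\neg p$. By induction, the projection therefore preserves the truth value of every formula of $\mathcal L_{pacd}$. However, $[p]_aK_b(K_ap\lor K_a\neg p)$ holds at $(\mathcal N,1)$ and fails at $(\mathcal N',(1,0))$. ∎

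**Corollary 8.** *Let $|Ag|\ge2$. GLAL is strictly more expressive than each of the following:*

1. *PAL with all operators $D_A$;*
2. *PAL with all operators $C_A$ and with $D_{Ag}$;*
3. *the announcement-free logic with all operators $D_A$ and with $C_{Ag}$;*
4. *the whole of $\mathcal L_{pacd}$, if $|Ag|=2$.*

**Proof.** The formulas in items 1, 2 and 4 are stratified. For item 3, let $\gamma=C_{Ag}\chi$ be a subformula of $\phi$ with $\chi\in\mathcal L_d$. Its truth value is constant on each $R^C_{Ag}$-class. So $\phi$ is equivalent to
$$(\gamma\land\phi[\top/\gamma])\lor(\neg\gamma\land\phi[\bot/\gamma]).$$
Repeating this on $\phi[\top/\gamma]$ and $\phi[\bot/\gamma]$ yields a stratified formula. ∎

## 5 Model Checking and Satisfiability

Announcements to a single agent can also store the values of first-order variables. This has consequences for the two standard decision problems. *Model checking* asks whether a given formula holds in a given finite pointed model. *Satisfiability* asks whether a given formula holds in some pointed model.

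**Theorem 9.** *For $|Ag|\ge2$, model checking for GLAL is PSPACE-complete. It is PSPACE-hard already when the only operators are $K_a$, $K_b$ and $[\cdot]_a$.*

Thus the polynomial bound claimed in [3, Theorem 10] fails unless PTIME = PSPACE. Each single update can be computed in polynomial time, as observed there. But updates depend on the world of evaluation, so nested announcements can produce exponentially many models.

**Theorem 10.** *Let $|Ag|\ge2$.*

1. *Satisfiability for $\mathcal L_0$ is $\Pi^0_1$-complete, and $\mathcal L_0$ lacks the finite model property. Both statements hold already when the only operators are $K_a$, $K_b$ and $[\cdot]_a$.*
2. *Satisfiability for GLAL is $\Sigma^1_1$-complete. In particular, the validities of GLAL are not recursively enumerable.*

This refutes [3, Theorem 11]. The procedure sketched there considers only finite models, which by item 1 do not suffice.

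## 6 Conclusions

We showed that public announcements and announcements to single agents can express arbitrarily nested distributed knowledge. For at least two agents, GLAL therefore strictly contains the stratified fragment of PAL with common and distributed knowledge. We also determined the complexity of model checking and satisfiability for GLAL.

Two questions remain. The first is whether stratification can be dropped for three or more agents. Our method does not cover this case, because Lemma 3 fails for steps defined by common knowledge: a witnessing path may pass through the deleted worlds. The second concerns the size of the translation in Theorem 5, for which the compactness argument gives no explicit bound.

## Appendix with Proofs

**Proof (Lemma 1).** Item 1 follows by induction on $\psi$, for all models simultaneously. An update at a world of $U$ commutes with restriction to $U$ and leaves $U$ closed.

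For item 2, suppose that $\theta$ holds at $w$, and let $U=R^C_{Ag}(w)\cap[\![\theta]\!]_{\mathcal M}$. This set is closed both in the updated model and in $\mathcal M|[\![\theta]\!]_{\mathcal M}$. Both models restrict to $\mathcal M|U$, so item 1 applies. ∎

**Proof (Lemma 2).** Let $\rho=(\rho_a(y,z))_{a\in Ag}$ be formulas, possibly with parameters, that define the current relations. Initially $\rho_a$ is $R_a$. We define $st^\rho_x(\psi)$, always choosing fresh bound variables.

For atoms, connectives, $D_A$ and $C_A$ we use the standard clauses, with $\rho_a$ in place of $R_a$. Transitive closure is needed here only for $C_A$ with $|A|\ge2$. For announcements, put
$$st^\rho_x([\theta]^\pm_A\psi)=st^\rho_x(\theta)\to st^{\rho'}_x(\psi).$$
Here $\rho'_a=\rho_a$ for $a\notin A$, while for $a\in A$,
$$\rho'_a(y,z)=\rho_a(y,z)\land\big(\gamma_a(x,y)\to(st^\rho_y(\theta)\leftrightarrow st^\rho_z(\theta))\big).$$
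For a local announcement, $\gamma_a$ is $\rho_a$. For a global one, it is the transitive closure of $\bigvee_{b\in A}\rho_b$. Then $\rho'$ defines the updated relations, and correctness follows by induction.

For a public announcement we may take $\gamma_a=\top$ instead. This changes the update only outside the current $R^C_{Ag}$-class of $x$, which is irrelevant by Lemma 1. ∎

**Proof (Lemma 4).** For $j<m$, call $(x,y)$ a *$j$-pair* if, before the split, $y\in T_j$, the level of $x$ exceeds $j$, and $x,y$ are $B_j$-linked. The split creates no links. It breaks a $j$-pair only if $a\in B_j$ and exactly one of $x,y$ lies in $Z$. By induction on $r$, if no $j$-pair with $j<r$ is broken, then levels $0,\dots,r$ do not change.

*Item 1.* Let $(x,y)$ be a $j$-pair. Since $j<m\le i$, we have $y\notin Z$. Suppose that $x\in Z$. By (1) and the choice of $i$, we have $j\ne m-1$. So $j\le m-2$, and step $j$ is positive by (1). As $\ell(a)$ is undefined, $a\notin B_j$. Thus no pair is broken.

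*Item 2.* Let $(x,y)$ be a $j$-pair. If $y\in Z$, then $j=\ell+1$, so $a\notin B_j$. If $x\in Z$, then $j\le\ell$. The case $j=\ell$ is excluded by (1), since step $\ell$ is positive. For $j<\ell$, step $j$ is positive by (1), so $a\notin B_j$ by minimality of $\ell$. Again no pair is broken.

*Item 3.* Here $i\ge m\ge\ell+2$. Let $(x,y)$ be a $j$-pair with $j<\ell$. Then $y\notin Z$. If $x\in Z$, then step $j$ is positive, so $a\notin B_j$. Hence levels $0,\dots,\ell$ do not change.

Since $a\in B_\ell$ and $Z\cap T_\ell=\emptyset$, the worlds of $Z$ lose all their $B_\ell$-links to $T_\ell$, while all other worlds keep theirs. Step $\ell$ is positive, so level $\ell+1$ becomes $T_{\ell+1}\cup Z$.

*Item 4.* By item 3, it remains to consider worlds $x\notin Z$ whose original level is at least $\ell+2$. We claim that such an $x$ is $B_{\ell+1}$-linked to $T_{\ell+1}\cup Z$ after the split iff it was $B_{\ell+1}$-linked to $T_{\ell+1}$ before.

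Links between worlds outside $Z$ are unaffected. So we need only consider an $x$ that is $B_{\ell+1}$-linked to some $z\in Z$ after the split. In that case $a\notin B_{\ell+1}$, so step $\ell+1$ is positive. As $z$ had level $m+1\ge\ell+3$, it was $B_{\ell+1}$-linked to $T_{\ell+1}$ by (1). By transitivity, so was $x$. This proves the claim.

It follows that level $\ell+2$ does not change. The later steps concern only links from worlds outside $Z$ to levels $T_j$ with $\ell+2\le j<m$. These levels are disjoint from $Z$, so by induction on $j$ the outcome of each such step is unchanged. ∎

**Proof (Theorem 5).** Define the *weight* of a formula of $\mathcal L_d$ by
$$wt(p)=0,\quad wt(\neg\chi)=wt(\chi),\quad wt(\chi\land\chi')=\max(wt(\chi),wt(\chi')),\quad wt(D_B\chi)=|B|-1+wt(\chi).$$
The weight of a ladder is $\sum_{j<m}(|B_j|-1)$. It bounds the weights of all its formulas $\tau_j$.

Call a formula *expressible* if it has an equivalent in $\mathcal L_0$. Expressible formulas are closed under the connectives and operators of $\mathcal L_0$. We show that all formulas of $\mathcal L_d$ are expressible, by induction on weight and then on structure.

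The only non-trivial case is $\hat D_A\phi$ with $|A|\ge2$. Let $k=wt(\phi)$ and $n=k+|A|-1$. Then $k<n$, and all formulas of weight less than $n$ are expressible. We prove the following.

> $(*)$ If $(\mathcal M,w)\models\hat D_A\phi$, then some expressible formula holds at $(\mathcal M,w)$ and implies $\hat D_A\phi$ in every model.

This suffices. Let $\Gamma$ be the set of $\mathcal L_0$-formulas that imply $\hat D_A\phi$. By $(*)$, the set $\{\hat D_A\phi\}\cup\{\neg\gamma:\gamma\in\Gamma\}$ is unsatisfiable. Being an equivalence relation is a first-order property, so Lemma 2 and compactness show that $\hat D_A\phi$ is equivalent to a finite disjunction of members of $\Gamma$.

Computability also follows from Lemma 2. Equivalence between a formula of $\mathcal L_d$ and one of $\mathcal L_0$ is recursively enumerable, so we can search for an equivalent.

It remains to prove $(*)$. If $\phi$ holds at $w$, take $\phi$ itself. Otherwise, fix a world $v$ that is $A$-linked to $w$ and satisfies $\phi$. Call a subset of $W$ *definable* if it is the truth set in $\mathcal M$ of an expressible formula.

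A *separation* of height $m$ consists of a definable set $P\ni v,w$ and a ladder of height $m$ and weight at most $k$, such that $v\in T_m$ and $w\in T_{m+1}$ in $\mathcal M|P$. If $\pi$ defines $P$, then for any ladder of weight at most $k$ the levels of $\mathcal M|P$ are definable, by the formulas $\langle\pi\rangle\tau_j$.

A *trail* of height $m$ is a list of worlds
$$x_{m+1}=w,\quad x_m=v,\quad x_{m-1},\ \dots,\ x_0,$$
together with a coalition $B_j$ and a definable set $H_j\ni x_j$ for each $j<m$, such that:

- **(T1)** for each $j<m$, some world listed before $x_j$ is $B_j$-linked to $x_j$, and some world listed before $x_j$ is not $B_j$-linked to $H_j$;
- **(T2)** two worlds of the list disagree on an atom;
- **(T3)** $\sum_{j<m}(|B_j|-1)\le k$.

*Claim 1. There is a trail.*

We build the list while maintaining a subformula of $\phi$ whose truth value in $\mathcal M$ is not constant on the list. We start with the list $w,v$ and the formula $\phi$.

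If the current formula is a negation or a conjunction, then some immediate subformula is not constant on the list, and we pass to it. If it is $D_B\chi$, choose listed worlds $x$ and $x'$ at which it is false and true respectively. Append a world that is $B$-linked to $x$ and falsifies $\chi$, with coalition $B$ and the definable set $[\![\neg\chi]\!]_{\mathcal M}$. The worlds $x,x'$ witness (T1). Since $\chi$ holds at $x'$, it is not constant on the extended list, and we pass to it.

The process ends at an atom, which gives (T2). The coalitions used lie on one branch of the syntax tree of $\phi$, which gives (T3).

*Claim 2. If there is a trail of height $m$, then there is a separation of height at most $m$.*

Let $F_j=\{x_j,\dots,x_{m+1}\}$. For $j=0,\dots,m$ we construct a definable set $P\supseteq F_j$ and a ladder with two properties:

- its coalitions form a subsequence of $B_0,\dots,B_{j-1}$;
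- in $\mathcal M|P$, the set $F_j$ lies within the two top levels and meets both.

For $j=0$, take $P=W$ and the ladder of height $0$ given by the atom in (T2).

Suppose that stage $j<m$ has produced $P$ and a ladder of height $h$. If $F_{j+1}$ meets both top levels, change nothing. Otherwise, after exchanging the top levels if necessary, we have $x_j\in T_h$ and $F_{j+1}\subseteq T_{h+1}$. Delete $T_h\setminus H_j$ from $P$. The resulting set is definable. By Lemma 3, level $h$ is now $T_h\cap H_j$, which contains $x_j$, and the other levels are unchanged.

Now append a positive step with coalition $B_j$. This divides the former level $h+1$ according to whether a world is $B_j$-linked to $T_h\cap H_j$. By (T1), the set $F_{j+1}$ meets both parts.

At stage $m$ we have $F_m=\{v,w\}$. Exchanging the top levels if necessary gives a separation.

*Claim 3. Consider a separation of least height $m$, and let $b\in A$. If $R_b(w)$ meets $T_j$ and $j+2\le i\le m+1$, then $R_b(w)$ meets $T_i$.*

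Suppose that $R_b(w)$ misses $T_i$. Since it contains $v$ and $w$, we have $i<m$. We build a trail
$$w,\ v=x_m,\ x_{m-1},\dots,x_i,\ x_j,\ x_{j-1},\dots,x_0,$$
where each world $x_r$ lies in $T_r$ and is indexed here by its level.

Let $r<m$ be one of these indices other than $j$, so that $x_{r+1}$ has already been chosen. By (1), exactly one of $x_{r+1}$ and $w$ is $B_r$-linked to $T_r$. Choose $x_r\in T_r$ that is $B_r$-linked to that world, with coalition $B_r$ and set $T_r$. This satisfies (T1).

For the index $j$, choose $x_j\in R_b(w)\cap T_j$, with coalition $\{b\}$ and the definable set
$$H=\{x\in T_j: R_b(x)\cap T_i=\emptyset\}.$$
Then $x_j\in H$, the world $w$ is $b$-linked to $x_j$, and $x_i$ is not $b$-linked to $H$. So (T1) holds here too.

Condition (T2) holds because $x_0$ and $w$ disagree on $\tau_0$. Condition (T3) holds because $\{b\}$ contributes no weight. The trail has height $m-(i-j-1)<m$. By Claim 2, this contradicts the minimality of $m$.

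*Completing the proof of $(*)$.* By Claims 1 and 2 a separation exists. Take one of least height $m$, with its set defined by the expressible formula $\pi$, and put
$$\pi'=\pi\land(\langle\pi\rangle\tau_m\to\phi).$$
In every model, the restriction to $\pi'$ arises from the restriction to $\pi$ by deleting the worlds of level $m$ that originally falsified $\phi$. Lemma 3 therefore has two consequences. First, $\pi'$ and the same ladder again give a separation of least height. Second, $\langle\pi'\rangle\hat D_A\tau_m\to\hat D_A\phi$ is valid.

Let $\mathcal N=\mathcal M|[\![\pi']\!]_{\mathcal M}$. It now suffices to find an expressible $\psi$ such that
$$(\mathcal N,w)\models\psi\qquad\text{and}\qquad\psi\to\hat D_A\tau_m\text{ is valid},\tag{2}$$
for then $\langle\pi'\rangle\psi$ satisfies $(*)$. In the conditions defining the two cases below, levels are computed in $\mathcal N$.

*Case 1: some $a\in A$ satisfies one of the following conditions.* Choose $i$ and $g$ as indicated.

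| Condition | $i$ | $g$ |
|---|---|---|
| $\ell(a)$ is undefined | as in Lemma 4(1) | $m+1$ |
| $\ell=\ell(a)$ is defined, and either $a\in B_{\ell+1}$ or step $\ell+1$ is positive | $m+1$ | $m+1$ |
| $\ell=\ell(a)$ is defined, $a\notin B_{\ell+1}$, and $R_a(w)$ meets $T_{\ell+1}$ | $\ell+1$ | $\ell+1$ |

In each row, $g\ne m$, exactly one of $m$ and $g$ equals $i$, and $R_a(w)$ meets $T_g$. By Lemma 4, splitting an $a$-class $X$ along level $i$ has the following properties in *every* model: level $m$ is unchanged, no world enters level $g$, and worlds outside $X$ keep their levels. Put
$$\psi=\langle\tau_m\to M_a\tau_g\rangle\ \{\tau_i\}_a\ \hat D_{A\setminus\{a\}}(\tau_m\land K_a\neg\tau_g).$$
The announced formulas have weight at most $k$, and the final formula has weight at most $k+|A|-2<n$. So $\psi$ is expressible. Its public announcement deletes only worlds of level $m$, and so preserves levels by Lemma 3.

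In $\mathcal N$, both $v$ and $w$ survive this announcement. The split then separates $v$ from all worlds of level $g$ in its $a$-class. So $v$ satisfies $\tau_m\land K_a\neg\tau_g$, and it is still $(A\setminus\{a\})$-linked to $w$. Hence $(\mathcal N,w)\models\psi$.

Now suppose that $\psi$ holds at a world $u$ of any model, and let $x$ witness its final formula. Let $X$ be the $a$-class of $u$ after the public announcement. At that point $x$ has level $m$, so it is $a$-linked to a world of level $g$. If $x\notin X$, this remains true after the split, contrary to the choice of $x$. Hence $x\in X$, so $x$ is $A$-linked to $u$ in the original model, where it also has level $m$. This proves (2).

*Case 2: otherwise.* Then for every $a\in A$, the index $\ell(a)$ is defined, step $\ell(a)+1$ is negative, and $R_a(w)$ misses $T_{\ell(a)+1}$. Choose distinct $a,b\in A$ with $\ell=\ell(a)\le\ell(b)$. We show that $R_b(w)$ misses $T_{\ell+1}$.

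- If $\ell(b)=\ell$, this is immediate.
- The case $\ell(b)=\ell+1$ is impossible, since step $\ell(b)$ is positive and step $\ell+1$ is negative.
- If $\ell(b)\ge\ell+2$, apply Claim 3 with $j=\ell+1$ and $i=\ell(b)+1$.

Put
$$\psi=K_b\neg\tau_{\ell+1}\ \land\ \{\tau_m\}_a\,\hat D_{A\setminus\{a\}}\tau_{\ell+1}.$$
As before, $\psi$ is expressible. Let $u$ be a world of any model that satisfies the first conjunct. Then no world that is $(A\setminus\{a\})$-linked to $u$ has level $\ell+1$ before the split. By Lemma 4(3), the split adds to that level exactly the worlds of $R_a(u)\cap T_m$. So the second conjunct holds at $u$ iff $\hat D_A\tau_m$ does. Since $(\mathcal N,w)$ satisfies both the first conjunct and $\hat D_A\tau_m$, this proves (2). ∎

**Proof (Proposition 6).** Let $\lambda$ range over the literals on the atoms of $\psi$. We claim that
$$\hat D_{Ag}\psi\ \leftrightarrow\ \psi\lor\bigvee_\lambda\big(\neg\lambda\land\langle\lambda\to\psi\rangle\hat D_{Ag}\lambda\big)$$
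is valid. The result then follows by applying Theorem 5 to each $\hat D_{Ag}\lambda$.

From right to left, every $\lambda$-world that survives the announcement originally satisfied $\psi$.

From left to right, let $v$ and $w$ be $Ag$-linked, with $\psi$ true at $v$ and false at $w$. Exchanging $v$ and $w$ preserves every relation. So they must disagree on an atom of $\psi$, as otherwise they would agree on $\psi$. Take $\lambda$ true at $v$ and false at $w$. Both worlds survive the announcement of $\lambda\to\psi$, so the corresponding disjunct holds at $w$. ∎

**An encoding of first-order logic.** Theorems 9 and 10 share the following construction. Fix distinct agents $a,b$. Let $\alpha$ be a first-order sentence with equality over finitely many binary symbols $E$, in which each of the variables $x_1,\dots,x_r$ is quantified once.

Fix pairwise incompatible propositional formulas $t_1,\dots,t_r$, called *tags*. Fix also propositional formulas $h$, $s_E$ and $s'_E$, each incompatible with every tag. Put $\mathit{full}=\bigwedge_iM_at_i$, $\mu_i=K_a\neg t_i$, and
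$$\mathit{init}=h\land K_b\Big(h\to\big(\mathit{full}\land\bigwedge_EK_a(s_E\to K_b\,\mathit{full})\big)\Big).$$

A pointed model $(\mathcal M,w)$ satisfying $\mathit{init}$ determines a structure $\mathfrak A(\mathcal M,w)$. Its *elements* are the $a$-classes of the $h$-worlds in $R_b(w)$. It satisfies $E(X,X')$ iff some $s_E$-world of $X$ is $b$-linked to some $s'_E$-world of $X'$.

Define a translation that commutes with the connectives by
$$\begin{aligned}
(x_i=x_j)^*&=M_b(h\land\mu_i\land\mu_j),\\
E(x_i,x_j)^*&=M_b\big(h\land\mu_i\land M_a(s_E\land M_b(s'_E\land\mu_j))\big),\\
(\exists x_i\,\beta)^*&=M_b(h\land\langle\neg t_i\rangle_a\beta^*).
\end{aligned}$$

**Lemma 11.** *If $(\mathcal M,w)\models\mathit{init}$, then $(\mathcal M,w)\models\alpha^*$ iff $\mathfrak A(\mathcal M,w)\models\alpha$.*

**Proof.** Let $f$ be a partial assignment of elements to variables. Obtain $\mathcal M_f$ by splitting the $t_i$-worlds off from $f(x_i)$, for each $x_i$ in the domain of $f$. This changes neither $R_b$ nor the $a$-links between untagged worlds.

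Let $y$ be an untagged world that satisfies $\mathit{full}$ in $\mathcal M$. Then $\mu_i$ holds at $y$ in $\mathcal M_f$ iff $f(x_i)$ is defined and is the original $a$-class of $y$. By $\mathit{init}$, this applies to all the $h$-worlds and $s'_E$-worlds inspected by the two atomic clauses.

Now let $\beta$ be an occurrence of a subformula of $\alpha$, and let $f$ be defined on exactly the variables quantified above it. We show by induction that, for every $h$-world $u\in R_b(w)$,
$$(\mathcal M_f,u)\models\beta^*\iff\mathfrak A(\mathcal M,w)\models\beta[f].$$
The atomic cases follow from the previous paragraph, and the connectives are immediate. For $\exists x_i$, the variable $x_i$ is not yet assigned. Announcing $\neg t_i$ to $a$ at an $h$-world of an element $X$ turns $\mathcal M_f$ into $\mathcal M_{f[x_i\mapsto X]}$, so the induction hypothesis applies. ∎

Suppose now that all the formulas $h,t_i,s_E,s'_E$ are distinct *colours*, that is, each asserts its own atom and denies the atoms of the others. Then every structure $\mathfrak A$ has a *standard encoding*, defined as follows.

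- For each element, take an $a$-class containing one $h$-world and one $t_i$-world for each $i$.
- For each pair $(d,d')\in E$, add an $s_E$-world to the class of $d$ and an $s'_E$-world to the class of $d'$. These two worlds form a $b$-class.
- The $h$-worlds form one $b$-class. All remaining classes, for all agents, are singletons.

Any $h$-world of this model satisfies $\mathit{init}$ and determines a copy of $\mathfrak A$.

**Proof (Theorem 9).** Deciding whether a given finite structure over binary relations satisfies a given first-order sentence is PSPACE-complete [14]. The standard encoding and the formula $\alpha^*$ can be computed in polynomial time. So Lemma 11 gives hardness.

For membership, evaluate formulas recursively according to Definition 2, reusing space between calls. Each call stores one model no larger than the input, and a bounded number of worlds and sets of worlds. The recursion depth is at most the length of the formula. ∎

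**Proof (Theorem 10).** *Item 1.* By Lemma 11 and the standard encoding, $\alpha$ has a model iff $\mathit{init}\land\alpha^*$ has one, and likewise for finite models. First-order logic over binary relations lacks the finite model property, and its satisfiability problem is $\Pi^0_1$-complete [6]. This gives hardness and the failure of the finite model property. Membership in $\Pi^0_1$ follows from Lemma 2.

*Item 2.* Transitive closure is a countable disjunction. So by Lemma 2 and the downward Löwenheim–Skolem theorem for $\mathcal L_{\omega_1\omega}$ [9], a satisfiable formula has a model whose worlds are natural numbers. Coding finite paths by numbers turns its translation into an arithmetical condition on that model, computable from the formula. Hence satisfiability is in $\Sigma^1_1$.

For hardness we use the recurring tiling problem, which is $\Sigma^1_1$-complete [8]. Given a finite set of tile types with a distinguished member $d_0$, it asks for a tiling of $\mathbb N\times\mathbb N$ in which $d_0$ occurs infinitely often in the first column.

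Use binary symbols $<$, $N$, $O$, and one symbol $E_d$ for each tile type $d$. Let $\alpha$ state the following.

- The relation $<$ is a strict linear order with a least element $0$, in which every element has an immediate successor.
- The relations $E_d$ partition the pairs of elements, and satisfy the matching conditions along immediate successors in each coordinate.
- For every $y$ there is a $y'>y$ with $E_{d_0}(0,y')$.
- If $N(x,y)$, then no element lies strictly between $x$ and $y$.
- If $O(x,x)$, then $x=0$.

Take distinct colours as before for $h$, the tags, and the symbols other than $N$ and $O$. Take two further colours $e,q$ and a fresh atom $z$. Put $s_N=s'_N=e$ and $s_O=s'_O=e\land z$. Define $\theta=e\land M_a(h\land K_b\neg q)$ and
$$\mathit{conn}=C_{\{a,b\}}(h\to M_bq)\ \land\ \langle\neg q\rangle_bK_b\big(h\to M_a\langle\theta\rangle^+_{\{a,b\}}\neg C_{\{a,b\}}\neg z\big).$$
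We claim that $\mathit{init}\land\alpha^*\land\mathit{conn}$ is satisfiable iff a recurring tiling exists.

Suppose that the formula holds at $(\mathcal M,w)$. Then $\mathfrak A(\mathcal M,w)\models\alpha$ by Lemma 11. Consider the original class $R^C_{\{a,b\}}(w)$ after $\neg q$ has been announced to $b$. By the first conjunct of $\mathit{conn}$, the worlds of this class that satisfy $h\land K_b\neg q$ are exactly the $h$-worlds of $R_b(w)$. So within this class, $\theta$ holds exactly at the $e$-worlds that belong to elements.

The second conjunct therefore says that, from every element, an $\{a,b\}$-path of such worlds leads to one satisfying $z$. Consecutive worlds on the path lie in the same element or in $N$-related elements. The last element $X$ on the path satisfies $O(X,X)$, so it is $0$. Thus every element is finitely many successor steps above $0$. The order has type $\omega$, and the relations $E_d$ give a recurring tiling.

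Conversely, given a recurring tiling, take the standard encoding of $(\mathbb N,<,(E_d)_d)$ and extend it as follows.

- For each $n$, add an $e$-world to the $a$-class of $n$ and another to the $a$-class of $n+1$. These two worlds form a $b$-class.
- Make $z$ true only at the $e$-world in the class of $0$.
- Add one $q$-world, with a singleton $a$-class, to the $b$-class of the $h$-worlds.

In the resulting structure, $N(n,n')$ holds iff $|n-n'|\le1$, and $O=\{(0,0)\}$. So the structure satisfies $\alpha$. From every element, a path of $e$-worlds leads to the $z$-world. Hence every $h$-world satisfies $\mathit{init}\land\alpha^*\land\mathit{conn}$. ∎
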